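# Unused Directions and Implicit Low-Rank Bias in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti and Poggio [2022] proved that, under weight decay, a weight matrix of a ReLU network is close to rank $B$ whenever its gradient on some batch of size $B$ is small. We give a one-paragraph proof of their theorem, with the same constant and for every matrix norm. The proof moves the matrix in directions that the batch does not use, so the only function it differentiates is the quadratic penalty. It needs no formula for the gradient of the network. Residual connections and batch normalization, with or without a detached variance, require no separate argument.

## 1 Introduction

Networks trained with mini-batch Stochastic Gradient Descent (SGD) and weight decay often end up with weight matrices of approximately low rank. Galanti and Poggio [2022] account for this with an inequality: the distance of a weight matrix from rank $B$ is at most $1/(2\lambda)$ times the norm of its regularized gradient on any batch of $B$ samples. Their proof, like the shorter arguments available since, first computes the gradient and then reads off its rank.

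This paper shows that the computation can be omitted. On a given batch, a weight matrix $W^{pq}$ is applied to only $B$ vectors. If we alter it on the orthogonal complement of these vectors, the forward pass stays the same and only the penalty changes. On that complement, the gradient therefore coincides with $2\lambda W^{pq}$, and the theorem follows.

### 1.1 Related Work

The original proof [Galanti and Poggio, 2022] expands the network as a sum over paths with locally constant activation patterns. Batch normalization couples the samples, and is handled by a second expansion that takes several pages and assumes a detached variance. Galanti et al. [2025] replace the paths by a chain-rule computation for each sample, in a model that processes samples separately, and use it to bound ranks along the SGD trajectory. Zangrando et al. [2024] and Chen et al. [2024] use the same gradient rank bound for feedforward and two-layer networks, respectively.

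The shortest earlier route that we know is the backpropagation identity for a whole batch, $\partial L/\partial W=(\partial L/\partial Z)H^\top$ with $Z=WH$. Baker et al. [2024] and Dimitrov et al. [2024, Thm. 3.1], among others, use it to bound the rank of a gradient. Together with the last step of Galanti and Poggio, it proves their theorem. We take this combination as our benchmark in Sec. 4.

Our ingredients also have a history. Varying a weight orthogonally to the data is the idea behind the representer theorem [Kimeldorf and Wahba, 1971, Schölkopf et al., 2001], where it is applied to minimizers. Kunin et al. [2021] derive constraints on gradients from symmetries of the architecture, whereas our symmetry depends on the batch. The fact that only weight decay acts on the weights orthogonal to a layer's inputs is known too. See Xu et al. [2024] for linear regression, and arXiv:2612.44264 (proof of Thm. 14), where it is deduced from the backpropagation identity. Finally, our low-rank approximant is the one chosen by Galanti and Poggio. Our contribution is to obtain their full theorem directly from the invariance.

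### 1.2 Contributions

- In Thm. 1 we reprove Theorem 1 of Galanti and Poggio [2022]. The proof uses no auxiliary lemma and differentiates no layer.
- In Cor. 1 and Prop. 1 we reuse the argument. It lowers the rank to $B-1$ for matrices that feed a batch normalization layer, and it recovers their result on SGD noise under weight decay.
- In Sec. 4 we identify the steps of the earlier proofs that are removed. We show that one of them requires a derivative that can fail to exist on an open set of weights.

## 2 Problem Setup

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a training set with $x_i\in\mathbb R^n$, let $\ell$ be a differentiable loss, and let $\lambda>0$. For a batch $\tilde S\subset S$ of size $B$ with inputs $\tilde{\mathcal X}$, the objective is

$$
L^\lambda_{\tilde S}(W)=\frac1B\sum_{(x,y)\in\tilde S}\ell\big(f_W(x;\tilde{\mathcal X}),y\big)+\lambda\|W\|_2^2 . \tag{1}
$$

Here $f_W(x;\tilde{\mathcal X})$ is the prediction on $x$, which may depend on the rest of the batch, and $\|W\|_2^2$ is the sum of squares of the penalized parameters. As in Galanti and Poggio [2022, Eq. 17], the matrix $W^{pq}$ under study is penalized.

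### 2.1 Architectures and Training

**Graph structure.** A network is a directed acyclic graph with layers $1,\dots,N$, numbered so that each layer comes after its predecessors. The edge from $j$ to $i$ carries its own matrix $W^{ij}\in\mathbb R^{d_i\times d_j}$, which may be trainable or constant, as in a residual connection. The outputs of layer $i$ on the batch form the columns of $H_i\in\mathbb R^{d_i\times B}$. Thus $H_1$ holds the inputs, $H_N$ holds the predictions, and

$$
H_i=\phi_i\Big(\sum_{j\in\operatorname{pred}(i)}W^{ij}H_j\Big),\qquad i=2,\dots,N. \tag{2}
$$

The maps $\phi_i:\mathbb R^{d_i\times B}\to\mathbb R^{d_i\times B}$ are arbitrary. They may mix the columns and depend on the batch, and they stay fixed when a weight matrix is varied.

**Normalization layers.** In the networks of Galanti and Poggio, $\phi_N$ is the identity. Every other $\phi_i$ is the entrywise ReLU $\sigma$, possibly preceded by batch normalization:

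$$
\phi_i(Z)=\sigma\big(\gamma_iA_i(Z-\bar z\mathbf 1^\top)+\beta_i\big). \tag{3}
$$

Here $\bar z$ is the mean of the columns of $Z$, and $A_i$ is the diagonal matrix of inverse standard deviations of its rows. The shift $\beta_i$ is added entrywise. As in their paper, the forward pass is assumed to be defined.

**Optimization.** We write $\nabla_{W^{pq}}$ for the ordinary gradient. Since the maps $\phi_i$ are arbitrary, this includes both conventions used in training.

- *Detaching* $A_i$, as Galanti and Poggio do, means holding it at its current value while differentiating. Their pseudo-gradient is thus the gradient of a network (2) in which $A_i$ is a constant.
- *Assigning a slope to the ReLU at zero*, as backpropagation does, means differentiating the network in which each unit, on each sample, is the linear map $z\mapsto sz$ with its currently assigned slope $s$. This is again a network (2), with the same current values, and it is differentiable.

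## 3 Theoretical Results

Sec. 3.1 states the rank bound and Sec. 3.2 its counterpart at convergence. The theorem is proved in Appendix A and the other two statements in Appendix B.

### 3.1 Implicit Rank Minimization

**Theorem 1.** *Let $W^{pq}$ be a weight matrix of a network (2), let $\|\cdot\|$ be any norm on $\mathbb R^{d_p\times d_q}$, and let $1\le B\le m$. For every batch $\tilde S$ of size $B$ at which the gradient exists,*

$$
\min_{\operatorname{rank}(V)\le B}\|W^{pq}-V\|\;\le\;\frac1{2\lambda}\,\big\|\nabla_{W^{pq}}L^\lambda_{\tilde S}(W)\big\| . \tag{4}
$$

The minimum is attained because the matrices of rank at most $B$ form a closed set. The left side does not depend on the batch. Minimizing the right side over batches therefore gives Theorem 1 of Galanti and Poggio [2022], with their $B^*$ equal to $B$. The statement also allows vector outputs, other activations, and batch normalization without detaching.

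**Rank and normalization.** Batch normalization accounts for most of the original proof. In ours it only supplies one more unused direction.

**Corollary 1.** *If layer $p$ is batch normalized as in (3), with or without detaching $A_p$, then (4) holds with the minimum taken over $\operatorname{rank}(V)\le B-1$.*

### 3.2 Degeneracy and SGD Noise

Following Galanti and Poggio, we call $W$ a *convergence point* of SGD with batch size $B<m$ if the gradient of (1) vanishes on every batch of that size. Here we consider ReLU networks without normalization, with gradients computed by backpropagation. A batch gradient is then the average of the single-sample gradients. The following is their Proposition 1.

**Proposition 1.** *Suppose that all matrices leaving the input layer are trainable and penalized, and that $W$ is a convergence point. Then $f_W\equiv0$ or the vectors $x_1,\dots,x_m$ are collinear.*

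## 4 Comparison with Earlier Proofs

All of the proofs end with the same approximant. They differ in how they bound its rank.

| Proof | What is differentiated besides the penalty | Batch normalization |
|---|---|---|
| Galanti and Poggio [2022] | Two path expansions of the network | With detached variance |
| Per-sample chain rule [Galanti et al., 2025] | The loss, the later layers and the linear map, for each sample | Outside the model |
| Batch identity [Baker et al., 2024, Dimitrov et al., 2024] | The loss as a function of $Z=W^{pq}H_q$, and $Z$ as a function of $W^{pq}$ | Covered |
| This paper | Nothing | Covered |

**Steps removed.** The benchmark in the third row has four steps:

1. Observe that $W^{pq}$ enters the forward pass only through $Z$.
2. Show that the loss has a derivative with respect to $Z$.
3. Apply the matrix chain rule to factor the gradient.
4. Count dimensions.

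Our proof keeps steps 1 and 4. It replaces steps 2 and 3 by the fact that a constant function has derivative zero.

**Step 2 is an additional requirement.** Consider $f_W(x)=w^\top\sigma(W_2\,\sigma(W_1x))$ with the squared loss, on a single sample $x\ne0$ with label $1$. Take the open set of weights on which $w\neq0$ and all entries of $W_1x$ are negative. There the loss is constant, so its gradient with respect to $W_2$ exists.

However, $Z=W_2\,\sigma(W_1x)=0$ on this set, and $Z\mapsto(w^\top\sigma(Z)-1)^2$ is not differentiable at $0$. Its one-sided derivatives in coordinate $k$ are $0$ and $-2w_k$. For ordinary gradients, the benchmark thus needs a further argument even after a null set of weights is discarded. Our proof applies unchanged.

**Size of the gain.** Against the original proof, several pages become a paragraph. Against the benchmark, which is itself short, the gain is in steps and hypotheses rather than in length. A reader who adopts the backpropagation identity as the definition of the gradient has built steps 2 and 3 into that definition, and will find the two arguments comparable.

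## 5 Conclusions

The low-rank bound of Galanti and Poggio rests on two facts:

- A batch of size $B$ applies each weight matrix to only $B$ vectors.
- Orthogonally to those vectors, the objective varies only through weight decay.

Activation patterns, paths and normalization statistics play no role. As in the original paper, the bound is informative only when some batch gradient is small, and our proof does not address when training achieves this.

## A Analyzing Networks with Arbitrary Layers

**Theorem 1 (restated).** *For every norm and every batch $\tilde S$ of size $B$ at which $G=\nabla_{W^{pq}}L^\lambda_{\tilde S}(W)$ exists, some matrix $V$ of rank at most $B$ satisfies $\|W^{pq}-V\|\le\|G\|/(2\lambda)$.*

*Proof.* Let $u$ be orthogonal to the $B$ columns of $H_q$, let $a\in\mathbb R^{d_p}$ and $t\in\mathbb R$, and add $t\,au^\top$ to $W^{pq}$. This does not change $H_q$, which is computed before $W^{pq}$ is used. Since $u^\top H_q=0$, it does not change $W^{pq}H_q$ either, so by (2) no layer changes. The objective (1) therefore changes only through the penalty, by $2\lambda t\,a^\top W^{pq}u+O(t^2)$. By the definition of the gradient, the coefficient of $t$ equals $a^\top Gu$. As $a$ is arbitrary,

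$$
Gu=2\lambda W^{pq}u . \tag{5}
$$

Hence $V=W^{pq}-G/(2\lambda)$ vanishes on the orthogonal complement of $B$ vectors. It follows that $\operatorname{rank}(V)\le B$, and $\|W^{pq}-V\|=\|G\|/(2\lambda)$. ∎

## B Analyzing Normalized Layers and Convergence Points

**Corollary 1 (restated).** *If layer $p$ is batch normalized, then $V$ can be taken of rank at most $B-1$.*

*Proof.* Let $h_1,\dots,h_B$ be the columns of $H_q$. Repeat the proof above, requiring only that $u$ be orthogonal to the $B-1$ vectors $h_2-h_1,\dots,h_B-h_1$. The perturbation now adds the same vector $t(u^\top h_1)a$ to every column of $W^{pq}H_q$, and the centering in (3) removes it. Again no layer's output changes, so (5) holds. Thus $V$ vanishes on the orthogonal complement of $B-1$ vectors. ∎

**Proposition 1 (restated).** *In the setting of Sec. 3.2, at a convergence point either $f_W\equiv0$ or $x_1,\dots,x_m$ are collinear.*

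*Proof.* Fix a matrix $W^{p1}$ leaving the input layer. Let $G_i$ be the gradient of (1) with respect to it on the single sample $(x_i,y_i)$.

We begin with the exchange argument of Galanti and Poggio. Since $B<m$, any two distinct samples $i,j$ can each be completed to a batch by the same $B-1$ other samples. Both batch gradients vanish, so $G_i=G_j$. All the $G_i$ are therefore equal, and they are zero because their batch averages are zero.

Now (5), applied to a single sample, gives $W^{p1}u=0$ for all $u\perp x_i$. If the inputs are not collinear, some pair $x_i,x_j$ is linearly independent. Then $x_i^\perp+x_j^\perp=\mathbb R^n$, so $W^{p1}=0$. This holds for every matrix leaving the input layer. Since $\sigma(0)=0$, induction along (2) shows that every later layer vanishes on every input. ∎
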